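# The Exact Range of Deterministic Uncertainty Propagation through ReLU Critics

Claude

*Autonomous unpublished manuscript*

## Abstract

Progressive moment matching passes a Gaussian through a neural network one layer at a time. Its output depends on the weights, and not only on the function they compute. We ask which maps from input Gaussians to output moments can arise in this way, and answer the question for ReLU networks whose spectral norms have product at most $K$. Up to uniform approximation, the propagated means are exactly the $K$-Lipschitz functions of the input mean and standard deviation. Each can be obtained with vanishing propagated variance, by one network that serves both diagonal and full-covariance propagation. We also characterize the attainable pairs of mean and total variance. It follows that a given value function admits an explicit interval of propagated means, and that subtracting any multiple of the propagated standard deviation leaves the worst-case overestimation unchanged. Without a norm bound, two hidden layers suffice to prescribe the diagonally propagated mean while keeping the network function exactly fixed.

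## 1 Introduction

Model-based offline reinforcement learning evaluates a critic at next states drawn from a learned model. Pessimistic methods subtract a penalty to account for the uncertainty of these states (Yu et al., 2020; Jin et al., 2021; Sun et al., 2023). Akgül et al. (2024) compute both the value and the penalty without sampling. Their algorithm, MOMBO, propagates a mean and a variance per neuron through the critic and uses the lower confidence bound $\mu_{MM}-\beta\sigma_{MM}$ in the Bellman target.

This gives the critic two roles. Evaluated at a point, it is a function $f(x)$. Evaluated by moment matching, it is a function of a mean $\mu$ and a standard deviation $\sigma$. The two agree at $\sigma=0$, and the critic is fitted only there. An exact Gaussian expectation would be determined for all $\sigma$ by its values at $\sigma=0$. It is natural to ask how much of this rigidity survives moment matching.

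Earlier work bounds the propagation error layer by layer (Akgül et al., 2024), derives its order for small noise (Kuang and Lin, 2026), and gives examples of failure. We determine the whole set of possible outputs. Our contributions are the following.

*(i)* Lipschitz continuity is the only constraint on the propagated mean (Theorem 2). The case $\sigma=0$ is the recent universality theorem for spectrally constrained ReLU networks (Goujon, 2026; Murari et al., 2026), which we use as a tool.

*(ii)* A pair of mean and total variance is attainable if and only if the variance can be attributed to the input coordinates in a jointly Lipschitz way (Theorem 3).

*(iii)* We find all propagated means compatible with a given value function, and the exact worst-case overestimation of the MOMBO target (Corollaries 1 and 2). We also show that the mean is already arbitrary at two hidden layers if the norms are unrestricted (Theorem 4).

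## 2 Preliminaries

**Networks.** Vector norms are Euclidean, matrix norms are spectral, and $x_+=\max(x,0)$ acts coordinatewise. A *network* $f$ alternates affine maps $x\mapsto A_lx+b_l$, $l=1,\dots,L$, with ReLUs, beginning and ending with an affine map. Width and depth are arbitrary. We write $\Lambda(f)=\prod_l\|A_l\|$. A *unit network* has $\|A_l\|\le1$ for every $l$. A *critic* is a network with one output.

**Moment matching.** For $u=(\mu,\sigma)$ in $\mathcal U=\mathbb R^d\times[0,\infty)^d$, let $X_u=\mu+\sigma\odot Z$ with $Z$ standard normal. A *pass* starts from the law of $X_u$. After each affine map and each ReLU, it replaces the current law $P$ by a Gaussian $\Pi P$ with the same mean.

- The *diagonal pass* keeps the coordinate variances and makes the coordinates independent. This is Algorithm 1 of Akgül et al. (2024).
- The *full pass* keeps the covariance matrix.

Let $M_f(u)$ be the propagated mean of the first output, and $S_f(u)^2$ the sum of the propagated variances of all outputs. For a critic under the diagonal pass, $M_f=\mu_{MM}$ and $S_f=\sigma_{MM}$. Under either pass, a critic satisfies $M_f(x,0)=f(x)$.

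**Scope and problem statement.** Fix $K>0$. We seek the uniform closure, on a compact set $D\subset\mathcal U$, of the maps $M_f$ and $(M_f,S_f)$ with $\Lambda(f)\le K$. The known result for deterministic inputs is the following.

**Theorem 1** (*Universality of unit networks*; Goujon, 2026, Theorem 1). *Let $g:\mathbb R^p\to\mathbb R^q$ be 1-Lipschitz, $C\subset\mathbb R^p$ compact, and $\varepsilon>0$. Some unit network is within $\varepsilon$ of $g$ on $C$.*

## 3 Constraints on moment matching

A pass never tracks where its variance came from. Nevertheless, that variance can always be divided among the input coordinates in a stable way.

**Lemma 1** (*Variance attribution*). *Let $\Lambda(f)\le K$ and fix either pass. There is a map $T:\mathcal U\to\mathbb R^d$ such that*

$$\|T\|=S_f,\qquad 0\le T_k\le K\sigma_k\ \text{ for all }k,\qquad (M_f,T)\text{ is }K\text{-Lipschitz}.$$

*If $f$ is a critic, then also $S_f\le K\max_k\sigma_k$.*

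See Appendix B.2 for the proof. In particular, $M_f$ and $(M_f,S_f)$ are $K$-Lipschitz, whatever the depth.

## 4 Universality of moment matching

### 4.1 The propagated mean

Applying a ReLU twice is the same as applying it once. A pass does not see this, because each Gaussian replacement puts mass back on the negative half-line. Repeated ReLUs therefore turn variance into mean. If the noise is first divided into small pieces, the conversion loses almost nothing.

**Lemma 2** (*Reading off the noise*). *For every finite $D\subset\mathcal U$ and $\varepsilon>0$ there is a unit network with $2d$ outputs such that, under both passes and for all $(\mu,\sigma)\in D$, the output mean is within $\varepsilon$ of $(\mu,\sigma)$ and the total variance is at most $\varepsilon$.*

Once $\sigma$ is stored as an ordinary activation, later layers can compute with it.

**Theorem 2** (*Range of the propagated mean*). *Let $D\subset\mathcal U$ be compact and $F:D\to\mathbb R$.*

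*(i) If $F$ is a uniform limit of maps $M_f$ with $\Lambda(f)\le K$ under either pass, then $F$ is $K$-Lipschitz.*

*(ii) If $F$ is $K$-Lipschitz, then for every $\varepsilon>0$ there is a critic $f$ with $\Lambda(f)\le K$ such that, under both passes,*

$$|M_f-F|\le\varepsilon\quad\text{and}\quad S_f\le\varepsilon\qquad\text{on }D.$$

See Appendix B.3 for the proofs. The same critic serves both passes, so agreement between diagonal and full-covariance propagation does not certify that either is accurate.

### 4.2 The propagated variance

A pass cannot create variance, so the variance cannot be prescribed by first reading off $\sigma$. It has to be carried through the network and attenuated by an amount that depends on the input. This can be done exactly as far as Lemma 1 allows.

**Theorem 3** (*Range of mean and total variance*). *Fix either pass, a compact set $D\subset\mathcal U$, and functions $M,S$ on $D$. The following are equivalent.*

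*(a) $(M,S)$ is a uniform limit of pairs $(M_f,S_f)$, where $\Lambda(f)\le K$ and $f$ may have any number of outputs.*

*(b) There is $T:D\to\mathbb R^d$ with $\|T\|=S$ and $0\le T_k\le K\sigma_k$ for all $k$, such that $(M,T)$ is $K$-Lipschitz.*

*Suppose further that the pass is full and $\sigma_1=\max_k\sigma_k$ on $D$, as for isotropic noise. Then the uniform limits obtained from critics with $\Lambda(f)\le K$ are exactly the $K$-Lipschitz pairs $(M,S)$ with $0\le S\le K\sigma_1$.*

See Appendix B.4 for the proof. Condition (b) is stronger than Lipschitz continuity of $(M,S)$. For example, take $K=1$ and $D=\{(0,e_1),(0,e_2)\}$. If $S=1$ at both points, then $T$ takes the values $e_1$ and $e_2$, which forces the two means to be equal.

### 4.3 Critics with two hidden layers

With one hidden layer, both passes give $M_f(u)=\mathbb Ef(X_u)$ exactly. The D4RL critics of Akgül et al. (2024) have two hidden layers and no norm constraint. At that depth, the function imposes nothing on the propagated mean.

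**Theorem 4** (*Two hidden layers suffice*). *Let $f_0$ be a critic with two hidden layers. Let $D\subset\{u\in\mathcal U:\sigma\ne0\}$ be compact, $F:D\to\mathbb R$ continuous, and $\varepsilon>0$. There is a critic $f$ with two hidden layers such that $f(x)=f_0(x)$ for all $x\in\mathbb R^d$ and, under the diagonal pass, $|M_f-F|\le\varepsilon$ and $S_f\le\varepsilon$ on $D$.*

See Appendix B.5 for the proof.

## 5 Consequences for pessimistic targets

Write $\rho_u(x)=\sqrt{\|x-\mu\|^2+\|\sigma\|^2}$ for the distance from $u$ to $(x,0)$. Both results below hold for either pass and are proved in Appendix B.6.

**Corollary 1** (*Means compatible with a value function*). *Let $g:\mathbb R^d\to\mathbb R$ be $K$-Lipschitz and $u\in\mathcal U$. There are critics $f_j$ with $\Lambda(f_j)\le K$, $f_j\to g$ locally uniformly, and $M_{f_j}(u)\to a$ if and only if*

$$\sup_x\,[g(x)-K\rho_u(x)]\ \le\ a\ \le\ \inf_x\,[g(x)+K\rho_u(x)].$$

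*The critics can be chosen with $S_{f_j}(u)\to0$.*

For affine $g$ with gradient $w$, the endpoints are $g(\mu)\pm\sqrt{K^2-\|w\|^2}\,\|\sigma\|$. The possible error is thus set by the gap between the norm product and the true slope.

**Corollary 2** (*Worst-case overestimation*). *For every $u\in\mathcal U$ and every $\beta\ge0$,*

$$\sup_{\text{critics }f,\ \Lambda(f)\le K}\big[M_f(u)-\beta S_f(u)-\mathbb Ef(X_u)\big]=K\,\Gamma(\sigma),\qquad \Gamma(\sigma)=\mathbb E\sqrt{\|\sigma\odot Z\|^2+\|\sigma\|^2}.$$

*Moreover, $1.35\|\sigma\|\le\Gamma(\sigma)\le\sqrt2\,\|\sigma\|$.*

The right side does not depend on $\beta$. To make $M_f-\beta S_f$ a lower bound for all these critics by subtracting a function of $u$, one must subtract at least $K\Gamma(\sigma)$. That amount already suffices at $\beta=0$. It is a penalty on the input noise, of the kind used by Yu et al. (2020).

For comparison, the estimate $f(\mu)$, which ignores the noise, has error at most $K\|\sigma\|$. An average of $N$ samples has root mean squared error at most $K\max_k\sigma_k/\sqrt N$, by the Gaussian Poincaré inequality. Over this class of critics, moment matching has a larger worst-case error than either, even when $N=1$.

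## 6 Conclusion

Under a bound on the product of spectral norms, the propagated mean can be any Lipschitz extension of the network function from points to Gaussians with independent coordinates. Full covariances do not shrink this set. A guarantee for moment matching that improves on Corollary 2 must use more than the norm product, for instance the depth or the way the weights were trained.

**Limitations.** The networks in Theorems 2 and 3 are very deep, and we do not bound their size. The results describe what weights can do, not what training produces, so they do not contradict the experiments of Akgül et al. (2024). For scalar critics under the diagonal pass, we characterize $M_f$ and show that $S_f$ can be made to vanish with it, but we do not determine all pairs $(M_f,S_f)$. Inputs with correlated coordinates are also left open.

# Appendix

## A Related work

**Uncertainty propagation.** Moment formulas for ReLU layers appear in Frey and Hinton (1999), Wu et al. (2019), Wright et al. (2024), and Kuang and Lin (2026). The last paper observes that duplicating neurons shrinks the diagonally propagated variance, which we use in Theorem 4. It also gives a Heaviside network on which the full pass fails as a weight grows. Wu et al. (2026) obtain positive results for wide random networks. We know of no earlier characterization of the range of either pass.

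**Universal approximation.** Goujon (2026) and Murari et al. (2026) treat deterministic inputs. We follow Goujon in reducing to finite sets, passing coordinates through a ReLU with a large bias, and moving a configuration in many small steps. Foong et al. (2020) prove that mean-field Bayesian networks with two hidden layers have universal mean and variance functions. Their result concerns exact moments under random weights, without a prescribed network function or a norm bound.

**Borrowed tools.** Lemma 3 is Gelbrich's (1990) inequality. The swap in Lemma 5 uses the mechanism of the quantum Zeno effect (Misra and Sudarshan, 1977). The path (4) is a version of the interpolation of Alexander (1985). The interval in Corollary 1 is the range of Lipschitz extensions of McShane (1934).

## B Theoretical analysis

Both passes commute with translations and positive scalings. By rescaling layers, we may therefore take $K=1$ and work with unit networks.

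We use two classical facts. A 1-Lipschitz map on a subset of a Euclidean space, with Euclidean values, extends to the whole space with the same constant (Kirszbraun, 1934). The Gaussian Poincaré inequality states that $\operatorname{var}g(X)\le\|\Sigma\|$ when $X$ is Gaussian with covariance $\Sigma$ and $g$ is real-valued and 1-Lipschitz.

### B.1 Prerequisites

Let $W_2$ be the quadratic Wasserstein distance.

**Lemma 3** (*Gaussian replacement*). *For either pass, $W_2(\Pi P,\Pi Q)\le W_2(P,Q)$. Hence the pass of a unit network is 1-Lipschitz in $W_2$.*

*Proof.* Take a coupling $(Y,Y')$ of $P$ and $Q$. For the full pass, replace it by a Gaussian pair with the same first two moments. For the diagonal pass, do this to each pair $(Y_i,Y_i')$ independently. The result couples $\Pi P$ and $\Pi Q$, and $\mathbb E\|Y-Y'\|^2$ is unchanged. ∎

For scalar standard normal $Z$ with density $\phi$, define

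$$G(\alpha)=\mathbb E(Z-\alpha)_+=\phi(\alpha)\int_0^\infty t\,e^{-\alpha t-t^2/2}\,dt .$$

On $[0,\infty)$, both $G$ and $G/\phi$ are positive and decreasing, and $G<1$. We read $sG(h/s)$ as $0$ when $s=0$.

**Lemma 4** (*Iterating one ReLU*). *Let $h,s\ge0$ and $X=h+sZ$. Let $h'$ and $s'^2$ be the mean and variance of $X_+$, and put $V=(-X)_+$. Then*

$$h'-h=\mathbb EV=sG(h/s),\qquad h^2+s^2-h'^2-s'^2=\mathbb EV^2\le2s(h'-h).\tag{1}$$

*The iterates of $(h,s)\mapsto(h',s')$ converge to a point $(H(h,s),0)$, where $H=H(h,s)\ge h$ and*

$$0\le h^2+s^2-H^2\le2s(H-h).\tag{2}$$

*Proof.* The equalities in (1) follow from $X_+=X+V$ and $X^2=X_+^2+V^2$.

For $s>0$, the ratio $\mathbb EV^2/(s\,\mathbb EV)$ is the mean of the density proportional to $te^{-\alpha t-t^2/2}$ on $t>0$, where $\alpha=h/s$. The derivative of this mean in $\alpha$ is minus a variance. The mean is therefore at most its value $\sqrt{\pi/2}<2$ at $\alpha=0$.

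Along the iteration, $h_t$ is nondecreasing and $h_t^2+s_t^2$ is nonincreasing. So $s_t$ is nonincreasing and both sequences converge. The increments $s_tG(h_t/s_t)$ tend to zero, which forces $s_t\to0$. Summing (1) gives (2). ∎

A *state* is a Gaussian law together with a choice of pass. States of the diagonal pass have independent coordinates. A coordinate is *constant* if its variance is zero.

Call a map defined on a set of states *realizable* if, on every finite subset, it can be approximated arbitrarily well in $W_2$ by the pass of one unit network. The finite subset may contain states of both passes.

**Lemma 5** (*Realizable maps*). *Compositions and pointwise limits of realizable maps are realizable. So are the following maps.*

*(i) An affine map with $\|A\|\le1$, or a ReLU on any subset of the coordinates, followed by $\Pi$.*

*(ii) Drain: replace a coordinate with mean $h\ge0$ and standard deviation $s$ by the constant $H(h,s)$.*

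*(iii) Erase: replace a coordinate by a constant equal to its mean.*

*(iv) Swap: if coordinate $i$ is constant, exchange the means of coordinates $i$ and $j$, leaving the covariance matrix unchanged.*

*(v) Compute: replace a block $y$ of constant coordinates by $g(y)$, for any 1-Lipschitz map $g$.*

*In (ii), (iii) and (v), the joint law of the other coordinates is unchanged.*

*Proof.* Closure under limits is immediate. To compose two unit networks, form

$$x\mapsto f_2\big((f_1(x)+B\mathbf 1)_+-B\mathbf 1\big),$$

which is a unit network. By Lemma 3 and dominated convergence, the inserted step tends to the identity on each state as $B\to\infty$. By Lemma 3 again, the approximation errors add.

(i) Affine maps are networks. For a partial ReLU, add $B$ to the remaining coordinates, apply a ReLU, subtract $B$ from them, and let $B\to\infty$.

(ii) Iterate the ReLU on that coordinate and apply Lemma 4. Its covariances tend to zero by Cauchy–Schwarz. The first two moments of the other coordinates do not change.

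(iii) Add $B$, drain, and subtract $B$. For large $B$, a mean $m$ becomes a number between $m$ and $\sqrt{(m+B)^2+s^2}-B$. This tends to $m$.

(iv) Rotate the pair $(x_i,x_j)$ by the angle $\pi/(2N)$ and erase coordinate $i$. Under either pass, this rotates the two means, keeps coordinate $i$ constant, and multiplies the centered part of coordinate $j$ by $\cos(\pi/(2N))$.

After $N$ repetitions in the appropriate direction, the means $(m_i,m_j)$ have become $(m_j,-m_i)$. The centered part of coordinate $j$ has been multiplied by $\cos^N(\pi/(2N))$, which tends to $1$. Negating coordinate $i$ beforehand gives the swap.

(v) Approximate $g$ on the finite set by Theorem 1. Apply the layers of that network to the block by (i), using matrices $A_l\oplus I$. The block stays constant, so the pass evaluates the network on it exactly. ∎

Appending constants and deleting coordinates are instances of (i).

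### B.2 Proof of Lemma 1

Consider families of random vectors on a common probability space, of the form

$$Y(u)=m(u)+\sum_{k=1}^dY_k(u),\qquad u\in\mathcal U,$$

with $m$ deterministic. Call such a family *admissible* if:

1. $Y_1,\dots,Y_d$ are independent centered Gaussian processes;
2. $Y_k(u)=0$ almost surely when $\sigma_k=0$;
3. $\mathbb E\|Y(u)-Y(u')\|^2\le\|u-u'\|^2$.

The input family $X_u$ is admissible, with $Y_k(u)=\sigma_kZ_ke_k$. We show that if an admissible family has the laws of the pass at one step, then some admissible family has its laws at the next step.

Let $g$ be the next affine map or ReLU. Let $\mathcal F_k$ be generated by the processes $Y_1,\dots,Y_k$, and put

$$D_k(u)=\mathbb E[g(Y(u))\mid\mathcal F_k]-\mathbb E[g(Y(u))\mid\mathcal F_{k-1}].$$

Then $g(Y(u))=\mathbb Eg(Y(u))+\sum_kD_k(u)$. As martingale differences, $D_j(u)$ and $D_k(u')$ are uncorrelated for $j\ne k$. If $\sigma_k=0$, then $g(Y(u))$ depends only on the processes other than $Y_k$, so $D_k(u)=0$ by independence.

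Take independent centered Gaussian processes $Y'_k$ as follows. For the full pass, $Y_k'$ has the covariance kernel of $D_k$. For the diagonal pass, its coordinates are independent, and each has the kernel of the corresponding coordinate of $D_k$.

Then $Y'(u)=\mathbb Eg(Y(u))+\sum_kY_k'(u)$ has the law required at the next step. It is admissible because

$$\mathbb E\|Y'(u)-Y'(u')\|^2=\mathbb E\|g(Y(u))-g(Y(u'))\|^2\le\|u-u'\|^2.$$

For the final family, set $T_k(u)=(\mathbb E\|Y_k(u)\|^2)^{1/2}$. Then $\|T\|=S_f$. By the reverse triangle inequality in $L^2$,

$$|M_f(u)-M_f(u')|^2+\|T(u)-T(u')\|^2\le\mathbb E\|Y(u)-Y(u')\|^2\le\|u-u'\|^2.$$

Comparing $u$ with the point obtained by setting $\sigma_k=0$ gives $T_k(u)\le\sigma_k$.

Finally, the spectral norm of the propagated covariance never increases. To see this, apply the Poincaré inequality to $v^\top g$ for unit vectors $v$ in the full pass, and to the coordinates of $g$ in the diagonal pass. For a critic, this gives $S_f\le\max_k\sigma_k$. ∎

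### B.3 Proofs of Lemma 2 and Theorem 2

*Proof of Lemma 2.* Append $d$ zeros and swap the input means into them. The state now consists of the constant $\mu$ and centered coordinates $z_k$ with standard deviations $\sigma_k$.

Fix $k$. Apply the isometry that splits $z_k$ into $n$ coordinates $z_k/\sqrt n$. Append a constant coordinate, called the register, with value $h_0=0$.

For $j=1,\dots,n$, swap the register with the $j$-th new coordinate, drain that coordinate, and swap back. None of these operations changes the mean or variance of the coordinates still to be used. Under both passes, the register therefore holds

$$h_j=H(h_{j-1},\sigma_k/\sqrt n).$$

Summing (2) over $j$ gives

$$0\le\sigma_k^2-h_n^2\le\frac{2\sigma_kh_n}{\sqrt n}\le\frac{2\sigma_k^2}{\sqrt n}.$$

Delete the drained coordinates, repeat for each $k$, and let $n\to\infty$. This shows that the map from the law of $X_u$ to the point mass at $u$ is realizable, for both passes at once. ∎

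*Proof of Theorem 2.* Part (i) follows from Lemma 1.

For (ii), extend $F$ to a 1-Lipschitz function on $\mathbb R^{2d}$. Compose the realizable map just constructed with Lemma 5(v) for $g=F$. On any finite subset of $D$, we obtain a unit critic with $(M_f,S_f)$ arbitrarily close to $(F,0)$ under both passes. Both pairs are 1-Lipschitz, so a sufficiently fine finite subset gives uniform approximation on $D$. ∎

### B.4 Proof of Theorem 3

Fix the pass. Let $n$ be a power of two and $\kappa=n^{-1/2}$.

We *encode* a triple $(y,h,s)\in\mathbb R^p\times[0,\infty)^d\times[0,\infty)^d$ by a state with constant blocks $y$ and $h$, and with $d$ independent *channels*. Channel $k$ consists of $n$ centered coordinates, each with standard deviation $\kappa s_k$. These coordinates are independent in the diagonal pass and identical in the full pass. In both cases the channel has total variance $s_k^2$.

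**Lemma 6** (*One attenuation step*). *There is a positively homogeneous map $\Psi_n$ of $[0,\infty)^2$ to itself whose application to every pair $(h_k,s_k)$ is realizable on encoded states. Its values $(h',s')=\Psi_n(h,s)$ satisfy*

$$h'=h+\kappa s\,G\!\left(\frac h{\kappa s}\right),\qquad0\le h^2+s^2-h'^2-s'^2\le4\kappa s(h'-h).\tag{3}$$

*Proof.* Work on one channel, and write its first coordinate as $\kappa z$ with $z\sim\mathcal N(0,s^2)$. Swap $h$ into this coordinate, apply a ReLU to it, and swap back.

Put $V=(-h-\kappa z)_+$. The constant is now $h'=h+\mathbb EV$. The first coordinate has the moments of $\kappa z+V-\mathbb EV$. It remains to restore the encoding.

In the diagonal pass, multiply the channel by an orthogonal Hadamard matrix, whose entries are $\pm\kappa$. This equalizes the variances and preserves their sum, so

$$s'^2=s^2+2\kappa\operatorname{cov}(z,V)+\operatorname{var}V .$$

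By (1), applied to $h+\kappa z$, we get $h^2+s^2-h'^2-s'^2=\mathbb EV^2$.

In the full pass, project the channel orthogonally onto the all-ones direction. Each coordinate becomes $\kappa z'$, where $z'$ has the moments of $z+\kappa(V-\mathbb EV)$. Hence

$$s'^2=s^2+2\kappa\operatorname{cov}(z,V)+\kappa^2\operatorname{var}V,$$

and $h^2+s^2-h'^2-s'^2=\mathbb EV^2+(1-\kappa^2)\operatorname{var}V$.

In both cases the loss lies in $[0,2\,\mathbb EV^2]$, and (1) gives (3). Homogeneity is clear from the formulas. ∎

For $\theta\in(0,\pi/2)$, let $C_\theta$ be the continuous map of $[0,\infty)^2$ that preserves the radius and replaces the polar angle $\varphi$ by $\min(\varphi,\theta)$. Angles are measured from the $h$-axis.

**Lemma 7** (*Capping the angle*). *Let $c=\cot\theta$ and $N=\lceil c/(\kappa G(c/\kappa))\rceil$. As $n\to\infty$, the iterate $\Psi_n^N$ tends to $C_\theta$ uniformly on bounded sets.*

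*Proof.* By homogeneity, start from a unit vector $(h_0,s_0)$. Assume $\kappa\le1/4$. By (3), $h_t$ is nondecreasing, $s_t$ is nonincreasing, and

$$1-4\kappa\le h_t^2+s_t^2\le1.$$

It therefore suffices to show that $h_N\to\max(h_0,\cos\theta)$ uniformly.

While $h_t<cs_t$, the ratio $h_t/s_t$ grows by at least $\kappa G(c/\kappa)$ per step. It never decreases, so $h_N\ge cs_N$. This gives

$$h_N\ge\max\big(h_0,\sqrt{1-4\kappa}\,\cos\theta\big).$$

For the upper bound, fix $\theta'\in(0,\theta)$ and put $c'=\cot\theta'>c$. Every increment of $h_t$ is at most $\kappa$. Once $h_t\ge\cos\theta'$, we have $h_t\ge c's_t$, and every further increment is at most $\kappa G(c'/\kappa)$. Hence

$$h_N\le\max(h_0,\cos\theta'+\kappa)+N\kappa\,G(c'/\kappa).$$

Since $G/\phi$ is decreasing, the last term is at most $c\,e^{-(c'^2-c^2)/(2\kappa^2)}+\kappa$, which tends to zero. Let $n\to\infty$ and then $\theta'\uparrow\theta$. ∎

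*Proof of Theorem 3.* That (a) implies (b) follows from Lemma 1 and the Arzelà–Ascoli theorem, applied to the maps $T$. We prove the converse in four steps.

**Step 1: Reductions.** As in Theorem 2, we may assume that $D$ is finite. For small $\eta>0$, replace $(M,T)$ by $(1-2\eta)(M,T)+\eta(0,\sigma)$. This changes the target by $O(\eta)$. We may thus assume that

$$\eta\sigma_k\le T_k\le\sigma_k,\qquad (M,T)\text{ is }(1-\eta)\text{-Lipschitz}.$$

For a function $v$ on $D$ and distinct points $u,u'$, write $\Delta v=v(u)-v(u')$. Choose $\omega>0$ such that $\|u-u'\|^2-\|\Delta(M,T)\|^2\ge\omega$ for all such pairs.

**Step 2: A contracting path.** For $\tau\in[0,1]$, define functions on $D$ by

$$y_\tau=\Big(\sqrt{1-\tau}\,\mu,\ \sqrt\tau\,M,\ \sqrt{\tau(1-\tau)}\,(\sigma-T)\Big),\qquad q_\tau=(1-\tau)\sigma+\tau T.\tag{4}$$

Expanding the squares gives

$$\|\Delta y_\tau\|^2+\|\Delta q_\tau\|^2=(1-\tau)\|u-u'\|^2+\tau\|\Delta(M,T)\|^2.\tag{5}$$

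Fix $\theta\in(0,\pi/2)$. *Stage $\tau$* is the triple

$$(y,h,s)=(y_\tau,\ q_\tau\cos\theta,\ q_\tau\sin\theta).$$

Applying $C_\theta$ to each pair $(h_k,s_k)$ takes $(y_0,0,\sigma)$ to stage $0$.

**Step 3: Advancing one stage.** Let $\tau'=\tau+\delta\le1$. We claim that for small $\delta$, uniformly in $\tau$, stage $\tau'$ is reached from stage $\tau$ by a 1-Lipschitz map of $(y,h)$ followed by $C_\theta$.

If $\sigma_k>0$, then $q_{\tau',k}\ge\eta\sigma_k$, and so

$$1\le q_{\tau,k}/q_{\tau',k}\le1+\delta/\eta.$$

For small $\delta$, we can therefore define $\theta_k(u)\in[\theta,\pi/2)$ by

$$q_{\tau',k}\sin\theta_k=q_{\tau,k}\sin\theta=s_k.$$

These angles satisfy $\theta_k-\theta\le c_1\delta$, where $c_1$ depends only on $\theta$ and $\eta$. If $\sigma_k=0$, set $\theta_k=\theta$.

Put $h_k'=q_{\tau',k}\cos\theta_k$. The pair $(h_k',s_k)$ has radius $q_{\tau',k}$ and angle $\theta_k\ge\theta$. So $C_\theta$ takes $(y_{\tau'},h',s)$ to stage $\tau'$.

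It remains to check that $(y_\tau,h)\mapsto(y_{\tau'},h')$ is 1-Lipschitz. By the law of cosines,

$$\begin{aligned}\|\Delta h'\|^2+\|\Delta s\|^2&=\|\Delta q_{\tau'}\|^2+2\sum_kq_{\tau',k}(u)\,q_{\tau',k}(u')\,(1-\cos\Delta\theta_k)\\&\le\|\Delta q_{\tau'}\|^2+c_1^2\delta^2\max_D\|\sigma\|^2.\end{aligned}$$

Combine this with (5) and $\|\Delta q_\tau\|^2=\|\Delta h\|^2+\|\Delta s\|^2$, and cancel $\|\Delta s\|^2$. We obtain

$$\|\Delta y_{\tau'}\|^2+\|\Delta h'\|^2\le\|\Delta y_\tau\|^2+\|\Delta h\|^2-\omega\delta+c_1^2\delta^2\max_D\|\sigma\|^2.$$

For small $\delta$, the last two terms have a negative sum. The map is then well defined and 1-Lipschitz on the finite set. Extend it by Kirszbraun's theorem, and take positive parts in the $h$-block so that this block stays nonnegative. This proves the claim.

**Step 4: Realization.** Fix such a $\delta$ with $1/\delta$ an integer. A finite composition of copies of $C_\theta$ and 1-Lipschitz maps of $(y,h)$ now takes $(y_0,0,\sigma)$ to stage $1$. There $y=(0,M,0)$ and $s=T\sin\theta$.

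Replace each $C_\theta$ by $\Psi_n^N$. The new composition is realizable on encoded states by Lemmas 5(v) and 6. By Lemma 7 and continuity, its values converge to stage $1$ as $n\to\infty$.

The encoding of $(y_0,0,\sigma)$ is obtained from the input by appending zeros, swapping out the means, and splitting each noise coordinate, as in Lemma 2. At the end, output the coordinate holding $M$, followed by the channels. The first mean tends to $M$ and the total variance tends to $S^2\sin^2\theta$. Choosing $\theta$ close to $\pi/2$ proves (a).

**Critics under the full pass.** Necessity follows from Lemma 1. For sufficiency, run the construction with $T=(S,0,\dots,0)$. At the end, apply the map $x\mapsto\kappa\sum_jx_j$, which has norm one, to channel 1. Its coordinates are identical, so the result has standard deviation $s_1$. Swap $M$ into this coordinate and make it the only output. ∎

### B.5 Proof of Theorem 4

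Replace a hidden neuron by $n$ copies and divide their outgoing weights by $n$. The network function and the propagated means entering the next layer are unchanged. The neuron's contribution to the variances entering that layer is divided by $n$.

Doing this to the entire second hidden layer makes $S_f$ uniformly small on $D$ without changing $M_f$. So only the mean needs to be arranged.

Let $\mathcal V\subset C(D)$ consist of the propagated means of critics with two hidden layers that compute the zero function. Placing critics side by side shows that $\mathcal V$ is a vector space. It suffices to show that $\mathcal V$ is dense, since we can then add to $f_0$ a zero critic whose mean approximates $F-M_{f_0}$.

Define $\psi(u)=(\mathbb E(X_u)_+,\ \mathbb E(-X_u)_+)\in\mathbb R^{2d}$. This map is continuous and injective. Indeed, the difference of its two blocks is $\mu$, and $\mathbb E(\mu_k+\sigma_kZ_k)_+$ is strictly increasing in $\sigma_k$.

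Fix an affine function $\ell$ on $\mathbb R^{2d}$ and build two quantities from disjoint sets of first-layer neurons.

- Let $g(x)=\ell(x_+,(-x)_+)$, using $n$ copies of each neuron. Its propagated mean is $\bar g=\ell(\psi(u))$, and its propagated variance is $O(1/n)$ on $D$.
- Let $e(x)=\sum_k\big((x_k)_+-(x_k)_+\big)$, using separate neurons for the two terms. It vanishes identically. Its propagated mean is zero, and its propagated standard deviation $v(u)$ is bounded away from zero on $D$.

For $\lambda>0$, the critic

$$g_+-(g+\lambda e)_++(\lambda e)_+$$

has two hidden layers and computes zero. As $n\to\infty$, its propagated mean tends uniformly to

$$\bar g_+-\mathbb E(\bar g+\lambda vZ)_++\mathbb E(\lambda vZ)_+=\bar g_+-\int_0^{\bar g}\Phi\!\left(\frac t{\lambda v}\right)dt,$$

where $\Phi$ is the standard normal distribution function. As $\lambda\to\infty$, this tends uniformly to $\bar g_+-\bar g/2=|\bar g|/2$.

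Hence the closure of $\mathcal V$ contains $|\ell\circ\psi|$ for every affine $\ell$. For any continuous nonpolynomial $\chi$, the functions $\chi\circ\ell$ span a dense subspace of the continuous functions on a compact set (Leshno et al., 1993). Apply this with $\chi=|\cdot|$ on $\psi(D)$, which is homeomorphic to $D$. ∎

### B.6 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* By Lemma 1, every critic with $\Lambda(f)\le K$ satisfies

$$|M_f(u)-f(x)|\le K\rho_u(x)\qquad\text{for all }x.\tag{6}$$

Passing to the limit gives necessity.

Conversely, let $a$ lie in the interval. The function equal to $g(x)$ at $(x,0)$ and to $a$ at $u$ is well defined and $K$-Lipschitz. Apply Theorem 2 on $\{(x,0):\|x\|\le j\}\cup\{u\}$ with $\varepsilon=1/j$. ∎

*Proof of Corollary 2.* Averaging (6) over $x=X_u$ gives the upper bound, since $\mathbb E\rho_u(X_u)=\Gamma(\sigma)$.

For the lower bound, apply Corollary 1 with $g=-K\rho_u$ and $a=0$. Then $M_{f_j}(u)-\beta S_{f_j}(u)\to0$. The $f_j$ are uniformly Lipschitz and converge pointwise, so dominated convergence gives $\mathbb Ef_j(X_u)\to-K\Gamma(\sigma)$.

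Finally, for $\sigma\neq0$, put $p_k=\sigma_k^2/\|\sigma\|^2$. Then $\Gamma(\sigma)/\|\sigma\|=\mathbb E\sqrt{1+\sum_kp_kZ_k^2}$. Concavity of the square root bounds this above by $\sqrt2$ and below by $\mathbb E\sqrt{1+Z_1^2}=1.354\ldots$ ∎
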